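\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathbb C_{\rm H}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\LARGE A law of inertia for Hermitian pencils in matrix variables,\\[1mm]
and the linear equalities between ranks and inertias\\[2mm] of matrix expressions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
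\end{center}

\noindent{\bf Abstract.} {\small
Formulas for extremal ranks and inertias rest on linear equalities between ranks and inertias that hold for complex matrices of every size. We determine all such equalities for expressions formed by sums, products, blocks, conjugate transposes and Moore--Penrose inverses. The variables may be free or subject to a strict linear matrix inequality. The main theorem is a normal form. Finitely many reductions of Lyapunov type carry each Hermitian pencil to a reduced pencil, and two pencils have the same number of nonpositive eigenvalues at all feasible Hermitian matrix tuples if and only if their reduced pencils are congruent. For pencils of order at most $d$, tuples of order $d$ suffice. It follows that equalities with Gaussian rational data are decidable, and that every valid equality holds in every von Neumann algebra with a faithful normal finite trace. Valid rank equalities in free variables also hold in complex $*$-algebras over which all matrices have Moore--Penrose inverses. Extremal values behave differently. Using ${\rm MIP}^*={\rm RE}$, we show that under five equations $B_iXB_i^*=0$ the maximal positive inertia of $A_1-B_1XB_1^*$ per unit block size is uncomputable, and can be larger for operator blocks than for matrix blocks of any size.}

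\section{Introduction}

The following notation is fixed for the whole paper.
\begin{enumerate}
\item[] $\C^{m\times n}$ and $\HH^m$ are the sets of complex $m\times n$ matrices and of Hermitian matrices of order $m$. We write $A^T$, $A^*$, $A^\dag$ and $r(A)$ for the transpose, conjugate transpose, Moore--Penrose inverse and rank.

\item[] For $A\in\HH^m$, the numbers of positive, negative and nonpositive eigenvalues are $i_+(A)$, $i_-(A)$ and $\nu(A)=m-i_+(A)$.

\item[] A \emph{pencil} of order $d\geqslant0$ is $L=L_0+L_1x_1+\dots+L_gx_g$ with all $L_j\in\HH^d$. These pencils form a real space $\cP_d$ with inner product $\langle L,M\rangle=\sum_j\tr(L_jM_j)$. A \emph{rectangular pencil} has arbitrary complex matrices of one size as coefficients.

\item[] The value of $L$ at a tuple $X\in(\HH^n)^g$ is $L(X)=L_0\otimes I_n+\sum_{j\geqslant1}L_j\otimes X_j$. We call $n$ the order of $X$.

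\item[] $\cO(L)=\{S^*LS: S\in\C^{d\times d}\text{ nonsingular}\}$ is the congruence class of $L$. A pencil of positive order is \emph{indecomposable} if it is not congruent to a direct sum of two pencils of positive order.

\item[] $\cM$ is a von Neumann algebra with a faithful normal finite trace $\tau$, and $\cU$ is its algebra of affiliated operators. Every matrix over $\cU$ has a Moore--Penrose inverse; see \cite[Chapter 8]{Lu}. For these matrices, $r$, $i_\pm$ and $\nu$ are the values of $\tr\otimes\tau$ on the range and spectral projections. A \emph{tuple in $\cM$} consists of $g$ self-adjoint elements of $\cM$. The matrix case is $\cM=\cU=\C^{n\times n}$, $\tau=\tr$.

\item[] $R$ is a fixed pencil with $R_0>0$. A tuple $X$ is \emph{feasible} if $R(X)>0$, which for operators means positive with bounded inverse. The choice $R=1$ leaves the variables free.
\end{enumerate}

Tian \cite{T13} found the extremal ranks and inertias of $A_1-B_1XB_1^*$ over the common Hermitian solutions of two equations $B_iXB_i^*=A_i$. There, as in \cite{MS,T10}, much of the work is done by equalities such as
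\[
i_\pm\!\begin{bmatrix}A&B\\B^*&0\end{bmatrix}=r(B)+i_\pm[(I-BB^\dag)A(I-BB^\dag)],
\qquad
i_+\!\begin{bmatrix}CC^*&B\\B^*&0\end{bmatrix}=r[\,C,\,B\,],
\]
where $A$ is Hermitian. They hold for matrices of all sizes, and they have been found one at a time. The last section of \cite{T13} asks for the extremal values under any number of equations. It also predicts that most of the results of that paper extend to operators and to rings with involution, because their proofs are algebraic. This raises the question whether every true equality has a proof that works in those settings.

An \emph{expression} is obtained from the Hermitian variables $X_j$ and the scalar multiples of the identity by forming block matrices, sums, products, conjugate transposes and Moore--Penrose inverses. An \emph{equality} is a statement
\begin{equation}\label{eq}
\sum_{k=1}^m c_k\, i_+[F_k(X)+F_k(X)^*]=0,
\end{equation}
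where the $c_k$ are integers and the $F_k$ are square expressions. Ranks, negative inertias and the order $n$ may all occur, since $r(F)=i_+(F^*F)$, $i_-(F)=i_+(-F)$ and $n=i_+(I_n)$. Rectangular variables are treated in Section 4. We consider three problems.

\begin{problem}\label{p1}
Determine when two pencils satisfy $\nu[L(X)]=\nu[M(X)]$ for all feasible matrix tuples $X$, and find all linear relations between such functions.
\end{problem}

\begin{problem}\label{p2}
For the equalities \eqref{eq} that hold at all feasible matrix tuples,
\begin{enumerate}
\item[(i)] find rules from which all of them follow;
\item[(ii)] find an algorithm that recognizes them;
\item[(iii)] determine whether they hold for operators and in rings with involution.
\end{enumerate}
\end{problem}

\begin{problem}\label{p3}
Determine whether the answers to (ii) and (iii) persist for the maximal inertia of $A_1-B_1XB_1^*$ subject to several equations $B_iXB_i^*=A_i$.
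\end{problem}

Theorems \ref{exist} and \ref{main} solve Problem \ref{p1}. Each pencil $L$ has a reduced pencil $L^\flat$, unique up to congruence, and the functions $\nu$ of the indecomposable reduced pencils are linearly independent. Theorem \ref{all} deduces that, after linearization, every equality follows from Sylvester's law of inertia, additivity over direct sums, and one rule of Lyapunov type. This gives an algorithm and the extension to every $\cM$. Theorem \ref{rings} treats rank equalities in free variables over complex $*$-algebras with Moore--Penrose inverses. Theorem \ref{five} answers Problem \ref{p3} in the negative for five equations.

The closest earlier results known to us are the following.
\begin{enumerate}
\item[(i)] Auslander \cite{Au} showed that a finite-dimensional module is determined by the dimensions of its homomorphism spaces. Derksen, Klep, Makam and Vol\v ci\v c \cite{DKMV} proved that ranks of pencils separate matrix tuples up to simultaneous similarity or equivalence. Their test matrices are arbitrary, and inertia does not occur.
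\item[(ii)] Helton, Klep and McCullough \cite{HKM} proved that a minimal pencil with $L_0=I$ and bounded positivity domain is determined by that domain up to unitary similarity.
\item[(iii)] Klep, Pascoe and Vol\v ci\v c \cite{KPV} characterized the pencils of full rank at all Hermitian tuples. Their semidefinite certificates are of the kind that we use in the reduction rule and in Theorem \ref{rings}.
\item[(iv)] Herrmann \cite{He} showed that the identities of the projection lattices of all matrix algebras are decidable and hold in finite factors. Those identities compare projections, whereas \eqref{eq} compares their dimensions.
\item[(v)] Linear rank \emph{inequalities} have recently been shown to be undecidable \cite{U1,U2}.
\end{enumerate}

Our proof of independence counts the solutions $U$ of $U^*LU=M$ by their Euler characteristic, and recovers enough of this count from the inertia of $L(X)$. It combines three known ideas: Lov\'asz's identification of a structure by counting morphisms \cite{Lo}, Agrachev's duality between inertia and the topology of quadratic inequalities (see \cite{AL}), and the inversion of Euler integrals \cite{Sc,Vi}.

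We finish this section with the known facts that will be needed.

\begin{lemma}\label{facts}
Let $T,T'$ be Hermitian matrices over $\cU$, and let $S,V$ be matrices over $\cU$ of suitable sizes.
\begin{enumerate}
\item[\rm(a)] If $T'\leqslant S^*TS$, then $i_+(T')\leqslant i_+(T)$. Hence $i_+(S^*TS)=i_+(T)$ if $S$ has a right inverse.
\item[\rm(b)] If $V^*V=I$, then $\nu(V^*TV)\leqslant\nu(T)$.
\item[\rm(c)] If $TT'=0$, then $i_+(T+T')=i_+(T)+i_+(T')$.
\item[\rm(d)] $\nu(T-\eps I)\to\nu(T)$ as $\eps\downarrow0$.
\end{enumerate}
\end{lemma}

The proofs are those for matrices. A projection $q$ with $qTq\leqslant0$ meets the positive spectral projection of $T$ in zero, so its trace is at most $\nu(T)$. This gives (b). Applied to $T'$ and the kernel projection of $T_+S$, where $T_+$ is the positive part of $T$, it gives (a). Parts (c) and (d) come from the spectral theorem.

\begin{lemma}[{\cite[Chapter 4]{vdD}, \cite{Vi}}]\label{euler}
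Semialgebraic sets have an integer Euler characteristic $\chi$. It is additive over finite disjoint unions and invariant under semialgebraic bijections. It equals $1$ on a point, $(-1)^N$ on a nonempty open convex semialgebraic subset of $\mathbb R^N$, and $N$ on $\C\mathbb P^{N-1}$.

Call a semialgebraic function $f$ with finitely many values \emph{constructible}, and put $\int f\,d\chi=\sum_c c\,\chi(f^{-1}(c))$. The integrals of $f$ over the fibres of a semialgebraic map form a constructible function, whose integral is $\int f\,d\chi$.
\end{lemma}

\begin{lemma}\label{orbit}
The class $\cO(L)$ is an embedded submanifold of $\cP_d$, and the following hold.
\begin{enumerate}
\item[\rm(a)] If $M\to L$ in $\cO(L)\setminus\{L\}$, every limit point of $(L-M)/\|L-M\|$ has the form $D^*L+LD$ with $D\in\C^{d\times d}$.
\item[\rm(b)] If $M\in\overline{\cO(L)}\setminus\cO(L)$, then $\dim\cO(M)<\dim\cO(L)$.
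\end{enumerate}
\end{lemma}

Indeed, $\cO(L)$ is semialgebraic and homogeneous, hence smooth, and $\{D^*L+LD\}$ is its tangent space at $L$. The frontier of a nonempty semialgebraic set has smaller dimension than the set \cite{vdD}.

The last lemma is used only in Section 5.

\begin{lemma}[\cite{JNVWY}; see \cite{GH} for the tracial form]\label{mip}
An algorithm assigns to each Turing machine finite sets $\mathcal Q,\mathcal A$, a rational probability distribution $\pi$ on $\mathcal Q^2$, and a function $\delta:\mathcal Q^2\times\mathcal A^2\to\{0,1\}$, with the following properties. For a family $E_{pa}\geqslant0$ in $\cM$ with $\sum_aE_{pa}\leqslant1$ for each $p\in\mathcal Q$, put
\[
w(E)=\tau(1)^{-1}\sum_{p,q,a,b}\pi(p,q)\,\delta(p,q,a,b)\,\tau(E_{pa}E_{qb}).
\]
Call $E$ \emph{perfect} if it consists of projections, $\sum_aE_{pa}=1$ for each $p$, and $w(E)=1$.
\begin{enumerate}
\item[\rm(a)] If the machine halts, there is a perfect family of matrices.
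\item[\rm(b)] If it does not halt, $w(E)\leqslant1/2$ for every family of matrices.
\item[\rm(c)] Some nonhalting machine has a perfect family in some $\cM$.
\end{enumerate}
\end{lemma}

Part (c) is the usual consequence. By compactness and the GNS construction, the absence of a perfect family in all $\cM$ is certified by an infeasible truncated moment problem. If (c) failed, the nonhalting machines could therefore be enumerated.

\section{The reduction of a pencil $L(X)$ subject to $R(X)>0$}

A pencil $P$ is \emph{nonnegative} if $P(X)\geqslant0$ for all feasible matrix tuples. The nonnegative pencils of order $d$ form a closed convex cone $\cN_d$. For $R=1$ they are the constant positive semi-definite matrices. We call $L\in\cP_d$ \emph{reduced} if, for all $D\in\C^{d\times d}$,
\begin{equation}\label{red}
D^*L+LD\in\cN_d\quad\Longrightarrow\quad D^*L+LD=0.
\end{equation}
This property is invariant under congruence.

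To describe the cone $\cN_n$, put
\[
L[Z]=\sum_{j=0}^gL_j\otimes Z_j^T\quad(Z\in\cP_n),\qquad
\Gamma_n=\{Z\in\cP_n: Z_0>0,\ R[Z]>0\}.
\]
The set $\Gamma_n$ is an open convex cone containing the constant pencil $I_n$. If $Z\in\Gamma_n$, the tuple $X_j=(Z_0^T)^{-1/2}Z_j^T(Z_0^T)^{-1/2}$ is feasible, and $L[Z]$ is congruent to $L(X)$ for every $L$. Identifying $U\in\C^{d\times n}$ with the vector $u=\sum U_{ab}\,e_a\otimes e_b$, we have
\begin{equation}\label{pair}
u^*L[Z]u=\langle U^*LU,Z\rangle=\langle L,UZU^*\rangle .
\end{equation}

\begin{lemma}\label{cone}
The nonnegative pencils have the following properties.
\begin{enumerate}
\item[\rm(a)] $\cN_n=\{P\in\cP_n:\langle P,Z\rangle\geqslant0\text{ for all }Z\in\Gamma_n\}$. In particular, $\cN_n$ is semialgebraic.
\item[\rm(b)] There is $\eta>0$ such that $\pm\eta P_j\leqslant P_0$ for every nonnegative $P$ and every $j$.
\item[\rm(c)] For each feasible tuple $X$ in $\cM$ there is $c>0$ such that $P(X)\geqslant cP_0\otimes1$ for every nonnegative $P$.
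\item[\rm(d)] $L\oplus M$ is reduced if and only if $L$ and $M$ are reduced.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $P\in\cN_n$ and $Z\in\Gamma_n$, then \eqref{pair} with $U=I_n$ gives $\langle P,Z\rangle\geqslant0$. Conversely, let $P$ belong to the right-hand side. Take a feasible $X$ of order $m$ and put $Z=I_m+\sum X_j^Tx_j$. For $U\in\C^{n\times m}$,
\[
R[UZU^*]=(I\otimes\overline U)R(X)(I\otimes\overline U)^*\geqslant0 .
\]
Thus $UZU^*+\eps I_n\in\Gamma_n$ for all $\eps>0$, and $u^*P(X)u=\langle P,UZU^*\rangle\geqslant0$.

(b) Evaluate $P$ at $0$ and at the scalar tuples $\pm\eta e_j$, which are feasible for small $\eta$.

(c) Compressions of feasible tuples to finite-dimensional subspaces are feasible. Compressing to the span of the components of a given vector shows that $P(Y)\geqslant0$ for every feasible $Y$ in $\cM$. For small $c>0$ the tuple $Y=X/(1-c)$ is feasible, and $P(X)=(1-c)P(Y)+cP_0\otimes1$.

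(d) A matrix $D$ that violates \eqref{red} for a summand can be extended by zeros. Conversely, let $L$ and $M$ be reduced and let $P=D^*(L\oplus M)+(L\oplus M)D$ be nonnegative. Both diagonal blocks of $P$ vanish by \eqref{red}. Hence $P_0=0$, and $P=0$ by (b).
\end{proof}

The next lemma is the only rule that has to be added to congruence and direct sums.

\begin{lemma}\label{lyap}
Let $L\in\cP_d$ and $D\in\C^{d\times d}$, and suppose that $P=D^*L+LD$ is nonnegative. Let the columns of $V$ be an orthonormal basis of the subspace
\[
\mathcal S=\Big\{v\in\C^d:\int_0^\infty v^*e^{tD^*}P_0e^{tD}v\,dt<\infty\Big\}.
\]
Then the limit
\begin{equation}\label{step}
L'=\lim_{t\to\infty}V^*e^{tD^*}Le^{tD}V
\end{equation}
exists, $L'-V^*LV$ is nonnegative, and $\nu[L'(X)]=\nu[L(X)]$ for every feasible $X$ in every $\cM$.
\end{lemma}

\begin{proof}
Put $L^{[t]}=e^{tD^*}Le^{tD}$. Its derivative is $e^{tD^*}Pe^{tD}$, so $L^{[t]}-L^{[s]}$ is nonnegative for $t\geqslant s$. The constant coefficient of $V^*L^{[t]}V$ is increasing and bounded, and so converges. By Lemma \ref{cone}(b) the other coefficients converge too. Thus $L'$ exists and $L'-V^*LV$ is nonnegative. Lemmas \ref{facts} and \ref{cone}(c) give
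\[
\nu[L'(X)]\leqslant\nu[(V^*LV)(X)]\leqslant\nu[L(X)].
\]

For the reverse inequality fix $0<\eps<1$, and choose $s$ with $(V^*L^{[s]}V)(X)\geqslant L'(X)-\eps I$. Let $\Pi=I-VV^*$. For $N$ large enough, with respect to $\C^d=\mathcal S\oplus\mathcal S^\perp$,
\[
L^{[s]}(X)+N\Pi\otimes1\geqslant[L'(X)-2\eps I]\oplus I .
\]
Take $c$ from Lemma \ref{cone}(c), and for $t\geqslant s$ consider the set of unit vectors $v\in\C^d$ such that
\[
c\,v^*(L_0^{[t]}-L_0^{[s]})v>v^*(N\Pi-\eps I)v .
\]
These sets are open and increase with $t$. They contain the unit vectors of $\mathcal S$, and for $v\notin\mathcal S$ the left side tends to infinity. By compactness one of them is the whole sphere. For that $t$,
\[
L^{[t]}(X)\geqslant L^{[s]}(X)+(N\Pi-\eps I)\otimes1\geqslant[L'(X)-3\eps I]\oplus(1-\eps)I .
\]
Since $L^{[t]}$ is congruent to $L$, we obtain $\nu[L(X)]\leqslant\nu[L'(X)-3\eps I]$. Now let $\eps\downarrow0$.
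\end{proof}

We call the passage from $L$ to $L'$ a \emph{Lyapunov reduction}. If $L$ is constant and $P>0$, then $L'=0$ and $\nu(L)$ is the number of eigenvalues of $D$ with negative real part, as in the inertia theorem of Ostrowski and Schneider \cite{OS}. For an example with a variable, take $R=1$ and
\[
L=\begin{bmatrix}0&x\\x&-1\end{bmatrix},\qquad D=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad L'=\begin{bmatrix}0&x\\x&0\end{bmatrix}.
\]
Here $L'$ is congruent to $x\oplus(-x)$ but not to $L$. The resulting equality is $i_+(X^2)=i_+(X)+i_-(X)$.

\begin{theorem}\label{exist}
Every pencil $L$ of order $d$ can be carried by finitely many Lyapunov reductions to a reduced pencil $L^\flat$. In consequence,
\begin{enumerate}
\item[\rm(a)] $\nu[L^\flat(X)]=\nu[L(X)]$ for every feasible $X$ in every $\cM$;
\item[\rm(b)] $L^\flat=V^*LV+P$ with $V^*V=I$ and $P$ nonnegative, and $L^\flat$ has order at most $d$.
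\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $L$ is not reduced. We show that at most two reductions lower the pair $(d,\dim\cO(L))$ in lexicographic order.

Apply Lemma \ref{lyap} with a matrix $D$ for which $P\ne0$. If $\mathcal S\ne\C^d$, the order drops. Otherwise take $V=I$, so that $L'=\lim L^{[t]}$. If $L'\notin\cO(L)$, Lemma \ref{orbit}(b) applies. It remains to treat the case $L'\in\cO(L)$.

The pencil $L'$ is fixed by the linear flow $\Phi_t(M)=e^{tD^*}Me^{tD}$. The pencils $L'-L^{[t]}=\Phi_t(L'-L)$ are nonzero and nonnegative, and they tend to zero. So they lie in the stable subspace $\{M:\Phi_t(M)\to0\}$. Let $Q$ be a limit point of their normalizations as $t\to\infty$. Then $Q$ is nonzero, nonnegative and stable. By Lemma \ref{orbit}(a), it lies in the image of the real linear map $\Psi(E)=E^*L'+L'E$.

Since $\Phi_t(L')=L'$, we have
\[
\Phi_t(\Psi(E))=\Psi(e^{-tD}Ee^{tD}).
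\]
A linear map that intertwines two linear flows also intertwines their spectral projections onto the stable subspaces. Hence $Q=\Psi(E)$ for some $E$ with $e^{-tD}Ee^{tD}\to0$. Such an $E$ is nilpotent.

Lemma \ref{cone}(b) gives $Q_0\ne0$. Therefore $\tr(e^{tE^*}Q_0e^{tE})$ is a positive polynomial in $t$, and its integral over $(0,\infty)$ diverges. The reduction of $L'$ by $E$ thus lowers the order.

The process therefore terminates, and (a) and (b) follow from Lemma \ref{lyap}.
\end{proof}

\section{The linear independence of the inertias of reduced pencils}

We first write $\nu$ as an Euler characteristic. A nonzero vector $u$, taken up to a scalar of modulus one, is identified with the matrix $uu^*$. The classes $[u]$ then form a semialgebraic set.

\begin{lemma}\label{count}
For $H\in\HH^N$ we have $\chi\{[u]:u\ne0,\ u^*Hu\leqslant0\}=-\nu(H)$.
\end{lemma}

\begin{proof}
We may assume that $H=I_p\oplus(-I_q)\oplus0$. The subset $\{[a:b:c]:\|a\|>\|b\|\}$ of $\C\mathbb P^{N-1}$ on which $H$ is positive projects onto $\C\mathbb P^{p-1}$. Each fibre is an open convex set of even dimension. This subset therefore has Euler characteristic $p$, and its complement has Euler characteristic $N-p$. The set in the statement is the product of that complement with $(0,\infty)$.
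\end{proof}

Fix $n\geqslant1$. For $L\in\cP_d$ define a constructible function on $\cP_n$ by
\[
\mu_L(M)=\chi\{[U]: 0\ne U\in\C^{d\times n},\ U^*LU=M\}.
\]
It satisfies $\mu_L(sM)=\mu_L(M)$ for $s>0$. By \eqref{pair} and Lemmas \ref{euler} and \ref{count},
\begin{equation}\label{radon}
\int_{\{M:\,\langle M,Z\rangle\leqslant0\}}\mu_L\,d\chi=-\nu(L[Z])\qquad(Z\in\cP_n).
\end{equation}
Feasible tuples supply these integrals only for $Z\in\Gamma_n$. The next lemma extracts what we need from this limited set of directions.

\begin{lemma}\label{invert}
Suppose that $\sum_kc_k\nu[L^{(k)}(X)]=0$ for all feasible $X$ of order $n$, and put $\mu=\sum_kc_k\mu_{L^{(k)}}$. Then $\int_\cC\mu\,d\chi=0$ for every closed convex semialgebraic cone $\cC\subseteq\cP_n$ that contains $-\cN_n$ and contains no line.
\end{lemma}

\begin{proof}
Let $\Omega$ be the interior of the polar cone $\{Z:\langle M,Z\rangle\leqslant0\text{ for all }M\in\cC\}$. It is nonempty because $\cC$ contains no line. By Lemma \ref{cone}(a) and the bipolar theorem, the polar cone lies in $\overline{\Gamma_n}$. Hence $\Omega\subseteq\Gamma_n$.

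The open convex set $\{Z\in\Omega:\langle M,Z\rangle>0\}$ is empty exactly when $M\in\cC$. Subtracting its Euler characteristic from $\chi(\Omega)=(-1)^N$, where $N=\dim\cP_n$, gives
\[
\chi\{Z\in\Omega:\langle M,Z\rangle\leqslant0\}=
\begin{cases}(-1)^N,&M\in\cC,\\0,&M\notin\cC.\end{cases}
\]
Integrate $\mu(M)$ over $\{(M,Z)\in\cP_n\times\Omega:\langle M,Z\rangle\leqslant0\}$. Integrating first in $Z$ gives $(-1)^N\int_\cC\mu\,d\chi$. Integrating first in $M$ gives zero, by \eqref{radon} and the hypothesis.
\end{proof}

\begin{lemma}\label{odd}
Let $L\ne0$ be indecomposable of order $n$. Then its coefficients have no common nonzero null vector, and $\mu_L(L)$ is odd.
\end{lemma}

\begin{proof}
A common null vector would split off a zero summand. It follows that the matrices $U$ with $U^*LU=L$ are nonsingular and form a group. Consider the involution $[U]\mapsto[U^{-1}]$ on their classes. A fixed class has a representative with $U^2=I$. If $Uv=v$ and $Uw=-w$, then $v^*L_jw=-v^*L_jw=0$ for all $j$. Indecomposability forces $U=\pm I$, so there is exactly one fixed class.

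The other classes come in pairs. Choosing the lexicographically smaller member of each pair divides them into two semialgebraic sets in semialgebraic bijection. Their total Euler characteristic is therefore even.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $d\geqslant1$.
\begin{enumerate}
\item[\rm(a)] Let $L^{(1)},\dots,L^{(m)}$ be pairwise noncongruent indecomposable reduced pencils of order at most $d$. Then the functions $\nu[L^{(k)}(X)]$ are linearly independent over $\mathbb R$ on the feasible tuples of order $d$.
\end{enumerate}
In consequence, the following hold for all pencils $L,M$ of order at most $d$.
\begin{enumerate}
\item[\rm(b)] $\nu[L(X)]=\nu[M(X)]$ for all feasible $X$ of order $d$ if and only if $L^\flat$ and $M^\flat$ are congruent. In this case the equality holds for every feasible $X$ in every $\cM$.
\item[\rm(c)] Up to congruence, $L^\flat$ is the only reduced pencil with the same function $\nu$ as $L$ on feasible matrix tuples. It has the least order among all pencils with that function.
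\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $f(X)=\sum_kc_k\nu[L^{(k)}(X)]$ vanishes on the feasible tuples of order $d$. The function $f$ is additive over direct sums of tuples, and zero tuples are feasible. So $f$ vanishes on the zero tuple of order one. Padding with zeros shows that it vanishes on all feasible tuples of order at most $d$.

Discard the terms with $c_k=0$, and assume that some remain. They include a nonzero pencil, because $\nu$ of the zero pencil of order one is the order of $X$. Let $n$ be the largest order of a remaining nonzero pencil. Among those of order $n$ choose one, say $L=L^{(1)}$, whose congruence class has the largest dimension. Put $\mu=\sum_kc_k\mu_{L^{(k)}}$ on $\cP_n$.

We first describe $\mu$ near $L$. By Lemma \ref{odd}, the coefficients of a pencil $M$ close to $L$ have no common nonzero null vector. If such an $M$ equals $U^*L^{(k)}U$, then $U$ is injective and $L^{(k)}\ne0$. Hence $L^{(k)}$ has order $n$ and $M\in\cO(L^{(k)})$. By Lemma \ref{orbit}(b) and the choice of $L$, the closure of such a class contains $L$ only for $k=1$. Thus, in a neighbourhood of $L$, the function $\mu$ vanishes outside $\cO(L)$, and
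\begin{equation}\label{nonzero}
\mu(L)=c_1\mu_L(L)\ne0 .
\end{equation}

Next, there is $\eps>0$ such that
\begin{equation}\label{isolated}
\mu(L-P)=0\qquad\text{for all }P\in\cN_n\setminus\{0\}\text{ with }\tr P_0<\eps .
\end{equation}
Otherwise, by Lemma \ref{cone}(b), there would be nonzero $P\in\cN_n$ tending to zero with $L-P\in\cO(L)$. By Lemma \ref{orbit}(a), a limit point of $P/\|P\|$ would contradict \eqref{red}.

Consider the semialgebraic convex cones
\[
\cC_1=\{sL-P: s\geqslant0,\ P\in\cN_n\},\qquad
\cC_2=\{sL-P: s\geqslant0,\ P\in\cN_n,\ \tr P_0\geqslant\eps s\}.
\]
Taking $D=\pm I$ in \eqref{red} shows that $\mathbb RL\cap\cN_n=\{0\}$. Imposing $s+\tr P_0=1$, we see that each cone is generated by a compact convex set not containing $0$. So both cones are closed and contain no line. Since $-\cN_n\subseteq\cC_2\subseteq\cC_1$, Lemma \ref{invert} gives
\[
\int_{\cC_1\setminus\cC_2}\mu\,d\chi=0 .
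\]
Every point of $\cC_1\setminus\cC_2$ has the form $s(L-P)$ with $s>0$, $P\in\cN_n$ and $\tr P_0<\eps$. The open ray $\{sL:s>0\}$ lies in this set, again because $\mathbb RL\cap\cN_n=\{0\}$. By \eqref{isolated}, $\mu$ vanishes on the rest of the set. The integral therefore equals $-\mu(L)$, which contradicts \eqref{nonzero}. This proves (a).

For (b), split $L^\flat$ and $M^\flat$ into indecomposable pencils. These are reduced by Lemma \ref{cone}(d) and have order at most $d$. If the two functions agree at order $d$, then by (a) each congruence class occurs equally often in both. The other assertions of (b) follow from Theorem \ref{exist}(a). Since $d$ is arbitrary, (b) and Theorem \ref{exist}(b) imply (c).
\end{proof}

The first corollary extends Sylvester's classification from one Hermitian matrix to any number of them.

\begin{corollary}\label{sylv}
Let $A_j,B_j\in\HH^d$ for $j=1,\dots,g$. There is a nonsingular $S$ with $B_j=S^*A_jS$ for all $j$ if and only if
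\[
i_+\Big(\sum_jA_j\otimes X_j\Big)=i_+\Big(\sum_jB_j\otimes X_j\Big)\qquad\text{for all }X_1,\dots,X_g\in\HH^d .
\]
\end{corollary}

\begin{proof}
For $R=1$, every pencil with zero constant coefficient is reduced. Apply Theorem \ref{main}(b).
\end{proof}

Scalar tests do not suffice. If $A_1,A_2,A_3$ are the Pauli matrices, then $\sum A_jx_j$ and its negative have the same inertia at all real points. However, $\sum A_j\otimes A_j$ has eigenvalues $1,1,1,-3$.

\begin{corollary}
Let $L\in\cP_d$, and suppose that $\nu[L(X)]$ is constant on the feasible tuples of order $d$. Put $k=\nu(L_0)$. Then there is a matrix $V\in\C^{d\times k}$ of rank $k$ such that $(V^*LV)(X)\leqslant0$ for all feasible $X$.
\end{corollary}

\begin{proof}
The constant is $kd$, so $L^\flat$ is the zero pencil of order $k$. Apply Theorem \ref{exist}(b).
\end{proof}

\section{The rank and inertia equalities for matrices, operators and rings}

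We pass from expressions to pencils by linearization. The bordered matrix in the next lemma is the one used in \cite{T10,T13}. In this section $\cR$ is a unital complex $*$-algebra over which every matrix has a Moore--Penrose inverse. Every $\cU$ is such an algebra.

\begin{lemma}\label{lin}
Let $F$ be an expression with $q$ block columns.
\begin{enumerate}
\item[\rm(a)] One can construct a rectangular pencil $K$ and constant matrices $B,C$ such that, for every Hermitian tuple $X$ in every $\cR$,
\begin{equation}\label{graph}
\{(\xi,F(X)\xi):\xi\in\cR^q\}=\{(Bw,Cw):K(X)w=0\}.
\end{equation}
\item[\rm(b)] If $F$ is square, put $G=B^*C+C^*B$ and
\[
\widehat K=\begin{bmatrix}0&K^*\\K&0\end{bmatrix},\qquad L_F=\begin{bmatrix}G&K^*\\K&0\end{bmatrix}.
\]
Then, for every tuple $X$ in every $\cM$,
\begin{equation}\label{linear}
i_+[F(X)+F(X)^*]=i_+[L_F(X)]-i_+[\widehat K(X)]=\nu[\widehat K(X)]-\nu[L_F(X)].
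\end{equation}
\item[\rm(c)] If every inverse in $F$ is applied to a matrix that is nonsingular at all matrix tuples, then $i_+[\widehat K(X)]=cn$ for all $X$ of order $n$, with a computable integer $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We must express $\eta=F\xi$ by homogeneous linear equations with pencil coefficients in $\xi$, $\eta$ and some auxiliary columns. The column $w$ then lists all the unknowns, and $B,C$ select $\xi,\eta$. Move all conjugate transposes inward, using $(H^\dag)^*=(H^*)^\dag$, and argue by induction on the depth of the expression. Variables and scalars are immediate. For sums, products and blocks, introduce a new column for each intermediate result. For inverses, the Penrose equations give
\[
\eta=H^\dag\xi\quad\Longleftrightarrow\quad H^*(H\eta-\xi)=0\ \text{ and }\ \eta=H^*\zeta\text{ for some }\zeta,
\]
and the induction hypothesis applies to $H$ and $H^*$.

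(b) We omit $X$ and put $\Pi=I-K^\dag K$. By \eqref{graph}, $C\Pi=FB\Pi$ and $B\Pi$ has a right inverse. Hence $\Pi G\Pi=(B\Pi)^*(F+F^*)B\Pi$ has the same $i_+$ as $F+F^*$. With $Y=\frac12(K^\dag)^*G(I+\Pi)$ we have $G-\Pi G\Pi=K^*Y+Y^*K$, so that
\[
\begin{bmatrix}I&-Y^*\\0&I\end{bmatrix}L_F\begin{bmatrix}I&0\\-Y&I\end{bmatrix}
=\begin{bmatrix}\Pi G\Pi&0\\0&0\end{bmatrix}+\widehat K .
\]
The two terms on the right have product zero. Lemma \ref{facts}(a) and (c) give \eqref{linear}.

(c) In this case every auxiliary column is determined by $\xi$. So the complex matrix $K(X)$ has nullity $qn$. If $K$ has $k$ columns, then $i_+[\widehat K(X)]=r[K(X)]=(k-q)n$.
\end{proof}

\begin{theorem}\label{all}
Rewrite the equality \eqref{eq}, by means of \eqref{linear}, as $\sum_ka_k\nu[L^{(k)}(X)]=0$. Let $d$ be the largest order of the pencils $L^{(k)}$. Then the following are equivalent.
\begin{enumerate}
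\item[\rm(a)] The equality holds for all feasible matrix tuples.
\item[\rm(b)] It holds for all feasible matrix tuples of order $d$.
\item[\rm(c)] After the $L^{(k)}$ are carried to reduced pencils by Lyapunov reductions and split into indecomposable summands, every congruence class has total coefficient zero.
\item[\rm(d)] It holds for all feasible tuples in every von Neumann algebra with a faithful normal finite trace.
\end{enumerate}
In consequence, there is an algorithm that decides {\rm(a)} when $R$ and the expressions have Gaussian rational coefficients.
\end{theorem}

\begin{proof}
The implications (d)$\Rightarrow$(a)$\Rightarrow$(b) are trivial. By Theorem \ref{exist} and Lemma \ref{facts}, the operations in (c) do not change the left side at any feasible tuple in any $\cM$. So (c) implies (d), and Theorem \ref{main}(a) shows that (b) implies (c). Finally, (b) is a first-order sentence over $\mathbb R$ in the entries of $g$ matrices of order $d$. It can be decided by Tarski's algorithm.
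\end{proof}

For $R=1$ the theorem also covers rectangular matrices with independent dimensions $n_1,\dots,n_s$. Introduce new variables $Y_i$ and the projections $\Pi_i=Y_iY_i^\dag$. Replace $I_{n_i}$ by $\Pi_i$, a Hermitian variable of order $n_i$ by $\Pi_iX\Pi_i$, and an $n_i\times n_j$ variable by $\Pi_i(X'+\sqrt{-1}X'')\Pi_j$. This produces all rectangular data, up to padding with zeros and unitary changes of basis, and these do not affect $r$ or $i_\pm$.

Hypotheses with a parametric form are covered in the same way. Positive semi-definiteness, a range inclusion and the consistency of the equations $B_iXB_i^*=A_i$ are imposed by substituting $A=TT^*$, $A=BT$ and $A_i=B_iX_0B_i^*$.

The finiteness of the trace in (d) is needed. The equality $r(I-T^\dag T)=r(I-TT^\dag)$ holds for square matrices and fails for the unilateral shift.

For ranks alone, neither an order nor a topology is required. Let $\dim$ be any real-valued function on the isomorphism classes of finitely generated projective right $\cR$-modules that is additive over direct sums. For a matrix $T$ over $\cR$ with $q$ columns, put $r(T)=\dim T\cR^q$. The Penrose equations give
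\[
r(T)=q\,r(1)-\dim\ker T,\qquad r(T^*)=r(T),\qquad T^*T=0\ \Rightarrow\ T=0 .
\]

\begin{theorem}\label{rings}
Let $F_k$ be expressions and $c_k$ integers. If $\sum_kc_k\,r[F_k(X)]=0$ for all tuples of Hermitian complex matrices, then the same equality holds for all Hermitian tuples in every $\cR$, for every choice of $\dim$.
\end{theorem}

\begin{proof}
Take $R=1$. By \eqref{graph}, $C$ maps $\ker K(X)$ onto the range of $F(X)$. Hence
\[
r[F(X)]=r\!\begin{bmatrix}K(X)\\C\end{bmatrix}-r[K(X)],
\]
and we may assume that the $F_k$ are rectangular pencils.

Let $K$ be a rectangular pencil such that $\widehat K$ is not reduced. Then some $D^*\widehat K+\widehat KD$ is a nonzero constant positive semi-definite matrix, and one of its two diagonal blocks is nonzero. After replacing $K$ by $K^*$ if necessary, we obtain constant matrices $E$ and $P\geqslant0$ with
\[
E^*K+K^*E=P\ne0 .
\]
If $K(X)w=0$, then $w^*Pw=0$, and so $P^{1/2}w=0$. Let the columns of $V$ be a basis of $\ker P$. The kernels of $K(X)$ and $K(X)V$ are then isomorphic. So the ranks of these two matrices differ by a fixed integer multiple of $r(1)$, and $KV$ has fewer columns than $K$.

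Repeat this as long as possible, and collect terms into direct sums. In every $\cR$, the left side of the equality becomes
\[
r[K(X)]-r[K'(X)]-c\,r(1),
\]
where $\widehat K$ and $\widehat{K'}$ are reduced, and $K$, $K'$ and the integer $c$ do not depend on $\cR$. For complex matrices this vanishes, so $\nu[\widehat K(X)]-\nu[\widehat{K'}(X)]$ is a fixed integer multiple of $n$. By Theorem \ref{main}(b), $\widehat K$ and $\widehat{K'}$ become congruent when one of them is padded with zeros. Taking ranks gives $2r[K(X)]=2r[K'(X)]$ in every $\cR$. The matrix case shows that $c=0$, and the theorem follows.
\end{proof}

\section{The maximal inertia of $A_1-B_1XB_1^*$ subject to five equations}

Theorem \ref{all} does not extend to statements about extremal values. Every integer linear rank inequality can be written as $r(F)\leqslant r(G)$ with block diagonal $F$ and $G$, and hence as $\max_Yr(FYG)=r(F)$. By \cite{U1}, no algorithm can check all proposed formulas of this kind. We now show that the passage to operators fails as well, within the family of problems proposed in \cite{T13}.

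Let $A_1$ be a Hermitian complex matrix, and let $B_1,\dots,B_6$ be complex matrices of compatible sizes. For Hermitian matrices $X$ with entries in $\cM$, put
\[
\lambda(\cM)=\frac1{\tau(1)}\sup\{\,i_+(A_1-B_1XB_1^*):\ B_iXB_i^*=0,\ i=2,\dots,6\,\},
\qquad\lambda_\infty=\sup_n\lambda(\C^{n\times n}).
\]
Thus $n\lambda(\C^{n\times n})$ is the ordinary maximal inertia for the data $A_1\otimes I_n$, $B_i\otimes I_n$. The next theorem is a short deduction from Lemma \ref{mip}. A related use of \cite{JNVWY} for dimensions of subspaces appears in \cite{U3}.

\begin{theorem}\label{five}
For data with Gaussian rational entries, the following hold.
\begin{enumerate}
\item[\rm(a)] No algorithm computes $\lambda_\infty$ with error less than $1/2$.
\item[\rm(b)] There are data and an algebra $\cM$ with $\lambda(\cM)\geqslant\lambda_\infty+1$.
\end{enumerate}
Moreover, there are a pencil $L$ and an integer $k$ such that $i_+[L(X)]\leqslant k\,\tau(1)$ holds for all matrix tuples and fails in some $\cM$.
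\end{theorem}

\begin{proof}
We first realize an arbitrary $L\in\cP_d$. Let $T_1=\operatorname{diag}(1,2,\dots,gd)$ and $T_2=I_g\otimes J$, where $J$ is the $d\times d$ matrix of ones. Take
\[
B_2=[\,I,0\,],\quad B_3=[\,0,I\,],\quad B_4=[\,I,I\,],\quad B_5=[\,I,T_1\,],\quad B_6=[\,I,T_2\,].
\]
The first three equations say that $X=\sqrt{-1}\left[\begin{smallmatrix}0&H\\-H&0\end{smallmatrix}\right]$ with $H$ Hermitian. The last two say that $H$ commutes with $T_1$ and $T_2$, that is, $H=\bigoplus_j(I_d\otimes X_j)$ for a tuple $(X_j)$ in $\cM$. With
\[
A_1=L_0,\qquad B_1=\big[\,I_d,\dots,I_d,\ -\tfrac{\sqrt{-1}}2L_1,\dots,-\tfrac{\sqrt{-1}}2L_g\,\big]
\]
we obtain $A_1-B_1XB_1^*=L(X_1,\dots,X_g)$.

Now take the data of Lemma \ref{mip}, let $m=|\mathcal A|$, and use free Hermitian variables $X_{pa}$. Define the expressions
\[
S_p=\sum_aX_{pa}^2,\qquad Y_{pa}=2X_{pa}(1+S_p)^{-1},\qquad E_{pa}=Y_{pa}^*Y_{pa},
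\]
\[
F=\sum_{p,q,a,b}\pi(p,q)\,\delta(p,q,a,b)\,Y_{pa}E_{qb}Y_{pa}^*,\qquad G=\bigoplus_{l=1}^{4m}(4F-l).
\]
Then $\sum_aE_{pa}=4S_p(1+S_p)^{-2}\leqslant1$. Hence $0\leqslant F\leqslant m$ and $\tau(F)=\tau(1)w(E)$. If the $X_{pa}$ form a perfect family, then $E_{pa}=X_{pa}$.

For $0\leqslant t\leqslant m$, the number of integers $l\geqslant1$ with $l<4t$ lies between $4t-1$ and $4t$. The spectral theorem therefore gives
\[
4w(E)-1\leqslant i_+(G)/\tau(1)\leqslant4w(E).
\]
By Lemma \ref{lin}(b) and (c), we can compute a pencil $L$ and an integer $c$ such that $i_+[L(X)]=i_+[G(X)]+c\,\tau(1)$ for matrices. By Theorem \ref{all} this holds in every $\cM$.

Realize $L$ by five equations as above. If the machine halts, then $\lambda_\infty\geqslant c+3$. If it does not, then $\lambda_\infty\leqslant c+2$. This proves (a). For the machine in Lemma \ref{mip}(c), we have $\lambda_\infty\leqslant c+2$ and $\lambda(\cM)\geqslant c+3$ for some $\cM$. This proves (b), and also the last assertion with $k=c+2$.
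\end{proof}

\section{Conclusions}

For free variables, and for variables subject to a strict linear matrix inequality, the functions $\nu$ of the indecomposable reduced pencils form a basis of the group generated by the ranks and inertias of all expressions. Hence every linear equality between these quantities has a finite derivation and can be tested at a single matrix size. The extension predicted in \cite{T13} holds for all such equalities in von Neumann algebras with a finite trace, and for all rank equalities in free variables over the algebras of Theorem \ref{rings}. Theorem \ref{five} shows that there is no such general principle for inequalities or extremal values. It does not concern the two-equation formulas of \cite{T13} themselves.

The following questions are not settled here.
\begin{enumerate}
\item[(a)] Find the normal form under a nonstrict restriction $R(X)\geqslant0$. Lemma \ref{cone}(c) fails on the boundary, and so does the reduction rule.
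\item[(b)] Determine how far the test order $d$ in Theorem \ref{main} can be lowered for large $d$, and find the complexity of computing $L^\flat$.
\item[(c)] Find the least number of equations for which Theorem \ref{five} holds.
\end{enumerate}

\end{document}
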